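# The Existence of a Reason to Trust in SBTrust Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic SBTrust, a statement is trusted for a given reason when the reason is believed and is believed to support the statement. Reasons are arbitrary propositional formulas, and a given one can be checked in PSPACE. We prove that deciding whether a reason exists is EXPTIME-complete, and so is satisfiability once an operator "trusted for some reason" is added. We trace the hardness to the rejection of cautious monotonicity. For premises expressing belief in a Boolean combination of facts and support statements, the existence problem is coNP-complete over smooth transitive preferences, but PSPACE-hard over every substitution-closed class of limited preference models that refutes this principle. Moreover, with $n$ variables, defining "$p$ is trusted for some reason" takes exactly $2^{2^{n-1}}-1$ support statements, against $2^{n-1}$ over smooth transitive preferences.

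## 1 Introduction

A *reason to trust* a statement is something that an agent believes and takes to speak in favour of that statement. A customer may trust that a vendor is good because defective items get refunded. A sensor may trust a gateway because it holds a certificate. The logic SBTrust of Aldini, Ciabattoni, Pichler and Tagliaferri [1] expresses this by
$$T_\varphi\psi := B\varphi\land B(\varphi\rightsquigarrow\psi),$$
where $B$ is a KD4 belief modality and $\rightsquigarrow$ is a preference-based conditional called support. Support deliberately fails cautious monotonicity:
$$\mathbf{CM}:\quad ((\varphi\rightsquigarrow\psi)\land(\varphi\rightsquigarrow\chi))\to((\varphi\land\psi)\rightsquigarrow\chi).$$

SBTrust is PSPACE-complete [1, Thm. 6], so it is no harder than its belief component. This bound, however, concerns queries in which the reason $\varphi$ is supplied. An agent facing a decision starts from $\psi$ and has to find out whether there is any reason to trust it.

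We determine what this step costs. Write $T_\exists\psi$ for "$\psi$ is trusted for some propositional reason". Call a premise $B\gamma$ a *belief base* if $\gamma$ is a Boolean combination of variables and support formulas.

| Preference models | Checking a reason, given a belief base | Existence of a reason, given a belief base | Support formulas needed to define $T_\exists p$ with $n$ variables |
|---|---|---|---|
| smooth and transitive | in coNP | coNP-complete | $2^{n-1}$ |
| those of SBTrust | in coNP | EXPTIME-complete | $2^{2^{n-1}}-1$ |

The last column is exact and unconditional. It says that in SBTrust nothing beats listing the candidate reasons. The EXPTIME upper bound extends to arbitrary premises and to satisfiability in the whole language with $T_\exists$. Hence the PSPACE bound of [1] does not extend to $T_\exists$ unless PSPACE = EXPTIME.

Weaker substitutes for **CM** do not remove the difficulty. On belief bases, the problem is PSPACE-hard for every substitution-closed class of limited preference models that refutes **CM**. It is EXPTIME-hard if the class also refutes a weaker principle, which we call **MEET**.

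Sect. 2 introduces reasons and treats the case in which **CM** holds. The lower bounds are proved in Sect. 3 and the matching upper bounds in Sect. 4.

### 1.1 Searching for reasons: state of the art

Three lines of work are closest to ours.

- **Conditional logics.** Preferential entailment is in coNP [10]. Validity is coNP-complete both in Åqvist's system F, whose flat fragment is the logic of support, and in F+(CM) [7, 13]. These bounds do not distinguish the presence of **CM** from its absence.
- **Abduction.** When an explanation is a subset of a given list of hypotheses, its existence is $\Sigma_2^p$-complete for classical theories [5], and it stays in the polynomial hierarchy for default theories [6]. An account of explanation through conditionals over ranked models is given in [2].
- **Quantified grounds.** Genco [8] defines trust through the existence of a justification term. Van Ditmarsch and French [4] quantify over Boolean formulas in announcement logic, using fresh variables as witnesses. We borrow that device in Sect. 4.

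We know of no earlier bounds on the existence of reasons in SBTrust. The following example, set in the marketplace of [1], shows why a search is needed.

**Example 1.** A customer distinguishes four scenarios:

- $t$: a good vendor delivers a flawless item;
- $u$: a poor vendor delivers a flawless item;
- $w$: a poor vendor delivers a defective item and refunds it;
- $o$: a poor vendor delivers a defective item and does not refund it.

She finds $t$ more likely than $u$, and $u$ more likely than $w$, and makes no other comparison. She regards exactly $t$ and $w$ as possible.

Her strongest belief does not support $\mathit{Good}$, because $w$ is maximal in $\{t,w\}$. Neither does $\top$, because of $o$. A reason must hold at $t$ and $w$, hence also at $u$, and it must fail at $o$. Up to equivalence in this model, the only reason is $\mathit{Defective}\to\mathit{Refunded}$.

## 2 Reasons

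### 2.1 Syntax and semantics

The letters $\varphi,\psi,\chi,\theta,\xi$ denote propositional formulas. The language $\mathcal L$ is generated from these and the *support formulas* $\varphi\rightsquigarrow\psi$ by the Boolean connectives and $B$.

Consider a triple $P=\langle W,\succeq,V\rangle$, with $W\neq\emptyset$, a binary relation $\succeq$ on $W$, and an interpretation $V$ of the variables. We say that $u$ is *above* $w$, written $u\succ w$, if $u\succeq w$ and $w\not\succeq u$. Let $\|\varphi\|$ be the truth set of $\varphi$, and let $\mathit{most}(\varphi)$ be the set of $\varphi$-states with no $\varphi$-state above them.

We call $P$ a *block* if it is *limited*, that is, $\|\varphi\|\ne\emptyset$ implies $\mathit{most}(\varphi)\neq\emptyset$ for every $\varphi$. The formula $\varphi\rightsquigarrow\psi$ holds in $P$ if $\mathit{most}(\varphi)\subseteq\|\psi\|$. Thus $\Box\varphi:=\neg\varphi\rightsquigarrow\bot$ says that $\varphi$ holds throughout the block. Every block validates
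$$\mathbf{ID}:\ \varphi\rightsquigarrow\varphi,\qquad \mathbf{OR}:\ ((\varphi\rightsquigarrow\psi)\land(\chi\rightsquigarrow\psi))\to((\varphi\lor\chi)\rightsquigarrow\psi).$$
We specify finite blocks by listing an acyclic relation $\succ$ and taking $\succeq$ equal to it. Limitedness is then automatic.

A *Trust model* [1] is a disjoint union of blocks with a serial and transitive relation $R$ on the union. Support formulas are evaluated in the block of the current state, and $B$ is the box of $R$.

**Definition 1.** For a substitution $\sigma$ of propositional formulas for variables, let $P^\sigma$ be the block $P$ with each variable $p$ reinterpreted as $\|\sigma(p)\|$. A *support class* is a non-empty class $\mathcal K$ of blocks closed under isomorphism and under $P\mapsto P^\sigma$. A *$\mathcal K$-model* is a Trust model whose blocks are in $\mathcal K$. We write $\alpha\models_{\mathcal K}\beta$ if $\alpha\to\beta$ holds at all states of all $\mathcal K$-models.

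Any condition on $\langle W,\succeq\rangle$ determines a support class, provided some block satisfies it. So does any set of $B$-free axiom schemata. Two classes get names.

- $\mathcal A$ is the class of all blocks. It yields SBTrust [1, Thms. 4 and 5].
- $\mathcal P$ is the class of blocks that are transitive and *smooth*: every $\varphi$-state is in $\mathit{most}(\varphi)$ or has a member of $\mathit{most}(\varphi)$ above it. It validates **CM**.

**Definition 2.** A propositional formula $\varphi$ is a *reason for $\psi$ at $s$* if $s\models T_\varphi\psi$. It is a *reason for $\psi$ under $\alpha$* if $\alpha\models_{\mathcal K}T_\varphi\psi$.

The problem $\mathrm{Reason}(\mathcal K)$ asks, given $\alpha\in\mathcal L$ and $\psi$, whether $\psi$ has a reason under $\alpha$.

The language $\mathcal L^\exists$ has the additional generators $T_\exists\psi$, true at $s$ iff $\psi$ has a reason at $s$.

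We build models as follows. A *pointed block* is a block with a distinguished state, its *point*. Take a serial transitive frame $\langle N,\to\rangle$ and a pointed block $(P_x,s_x)$ for each $x\in N$. Their *assembly* is the disjoint union of the $P_x$, in which each state of $P_x$ sees exactly the $s_y$ with $x\to y$. It is a Trust model.

Assembling a single block over a reflexive point shows that, for $B$-free $\gamma$ and $\delta$,
$$B\gamma\models_{\mathcal K}B\delta\quad\text{iff}\quad\gamma\to\delta\text{ holds at every pointed block of }\mathcal K.\tag{1}$$

For a finite set $U$ of variables, $\mathit{Val}(U)$ is the set of valuations of $U$. We identify a valuation with its conjunction of literals, and a set of valuations with their disjunction. A block or model is *over $U$* if all other variables are false everywhere.

### 2.2 Basic properties

**Lemma 1.** If $\varphi$ is a reason for $\psi$, at a state or under $\alpha$, then so is $\psi\lor\varphi$. If $\psi$ has a reason under $\alpha$, it has one in the variables of $\alpha$ and $\psi$.

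*Proof.* The first claim follows from **ID** and **OR**. For the second, substitute $\bot$ for all other variables in $\alpha\to T_\varphi\psi$. This preserves validity over a support class. ∎

**Lemma 2.** Let $\mathcal C$ be a finite set of finite pointed blocks over $U$, and let $\psi$ have its variables in $U$. Call $X\subseteq\mathit{Val}(U)$ *safe* if $X\rightsquigarrow\psi$ holds in all blocks of $\mathcal C$.

There is a greatest safe set $X^*$, computable in time polynomial in $2^{|U|}$ and the sizes of $\psi$ and $\mathcal C$. If some $X$ makes $X\land(X\rightsquigarrow\psi)$ true at all members of $\mathcal C$, then $X^*$ does.

*Proof.* Start with $Z=\mathit{Val}(U)$. While some block has a state $w\in\mathit{most}(Z)$ falsifying $\psi$, delete the valuation of $w$ from $Z$. The final set is safe.

Suppose that a safe set $X$ is included in $Z$ before a deletion. If $w\models X$, then $w\in\mathit{most}(X)$, contradicting safety. So $X\subseteq Z$ is maintained, and the final set is the greatest safe set. The last claim follows from $X\subseteq X^*$. ∎

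The next lemma is Rozplokhas's construction [13, Sect. 3.2]. We need a bound that depends only on the number of formulas and not on their length, so we include a proof in the appendix.

**Lemma 3.** Given a pointed block and $k$ support formulas, there is an acyclic pointed block with at most $(k+2)^2$ states that agrees with it on these formulas and on the valuation of the point.

By (1) and Lemma 3, checking a given reason under a belief base is in coNP for $\mathcal A$.

### 2.3 Reasons under cautious monotonicity

With **CM**, a candidate can be tested one valuation at a time. The test is the comparison of formulas used by Kraus, Lehmann and Magidor [9].

**Lemma 4.** Let $X\subseteq \mathit{Val}(U)$. In a block validating **CM**, $(\psi\lor X)\rightsquigarrow\psi$ holds iff $(\psi\lor v)\rightsquigarrow\psi$ holds for all $v\in X$.

*Proof.* From right to left, use **ID** and **OR**. Conversely, if $\psi\lor X$ supports $\psi$, it also supports $\psi\lor v$. By **CM**, $(\psi\lor X)\land(\psi\lor v)$ supports $\psi$. For $v\in X$, this antecedent is equivalent to $\psi\lor v$. ∎

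**Theorem 1.** Let $\mathcal K$ be a support class validating **CM**. Then $\psi$ has no reason under $\alpha$ iff, for some valuation $v$ of their variables, each of the formulas
$$\alpha\land\neg B\neg v\qquad\text{and}\qquad\alpha\land\neg B((\psi\lor v)\rightsquigarrow\psi)$$
is satisfiable in a $\mathcal K$-model. On belief bases, $\mathrm{Reason}(\mathcal P)$ is coNP-complete.

*Proof.* Let $X_\alpha$ be the set of $v$ for which the first formula is satisfiable. Then $\alpha\models_{\mathcal K}BX$ iff $X\supseteq X_\alpha$. By Lemma 1, a reason exists iff $\psi\lor X$ is one for some $X\supseteq X_\alpha$. By Lemma 4, this happens iff $\alpha\models_{\mathcal K}B((\psi\lor v)\rightsquigarrow\psi)$ for all $v\in X_\alpha$.

For $\alpha=B\gamma$, (1) turns the two tests into satisfiability tests for the $B$-free formulas $\gamma\land v$ and $\gamma\land\neg((\psi\lor v)\rightsquigarrow\psi)$. Satisfiability over smooth transitive preference models is in NP [7, 13], which gives the upper bound.

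For hardness, note that $T_\varphi\bot$ is unsatisfiable, by seriality and limitedness. So $\bot$ has a reason under $B\chi$ iff $\chi$ is unsatisfiable. ∎

## 3 Lower bounds

### 3.1 Defining trust for some reason

With finitely many variables, $T_\exists\psi$ is a finite disjunction of trust formulas. Without **CM**, the number of support formulas in that disjunction is essentially unavoidable.

**Theorem 2.** Let $U$ be a finite set of variables. Let $\psi$ be a satisfiable formula in these variables that is falsified by $m$ valuations of $U$. Consider the formulas of $\mathcal L$ equivalent to $T_\exists\psi$ in all $\mathcal K$-models over $U$. The least number of distinct support subformulas in such a formula is

1. exactly $2^m-1$ for $\mathcal K=\mathcal A$;
2. exactly $m$ for $\mathcal K=\mathcal P$.

*Proof.* Let $D$ be the set of valuations falsifying $\psi$, and fix a valuation $t\notin D$.

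(1) By Lemma 1, the formula $B\psi\lor\bigvee_{\emptyset\ne Y\subseteq D}T_{\psi\lor Y}\psi$ gives the upper bound.

For the lower bound, fix a non-empty $Y\subseteq D$ and some $g\in Y$. Put $X=(\mathit{Val}(U)\setminus D)\cup Y$. We build two models that disagree on $T_\exists\psi$ and can be told apart only through the antecedent $X$.

The block $P$ has a state $r_v$ for each valuation $v$, and a state $r_{v,u}$ for each $v\in Y$ and $u\in X$. Both $r_v$ and $r_{v,u}$ have valuation $v$. The only comparisons are
$$r_t\succ r_v\quad\text{and}\quad r_u\succ r_{v,u}\qquad(v\in Y,\ u\in X).$$
They form an acyclic relation. For $Z\subseteq\mathit{Val}(U)$, let $f(Z)$ be the set of valuations occurring in $\mathit{most}(Z)$. Then
$$f(Z)=\begin{cases}Z\setminus Y&\text{if }X\subseteq Z,\\ Z&\text{otherwise.}\end{cases}$$
Indeed, nothing is above $r_v$ for $v\notin Y$. If $X\subseteq Z$, every state with valuation in $Y$ has a $Z$-state above it. If $u\in X\setminus Z$, then $r_{v,u}\in\mathit{most}(Z)$ for all $v\in Y\cap Z$.

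Obtain $P'$ by adding a state $r^*$ with valuation $g$, together with the comparisons $r_u\succ r^*$ for $u\notin X$. Then $r^*\in\mathit{most}(Z)$ iff $g\in Z\subseteq X$. So the corresponding function $f'$ agrees with $f$, except that $f'(X)=f(X)\cup\{g\}$.

Turn each block into a Trust model by letting every state see only $r_g$. In $P$, the set $X$ is a reason for $\psi$. In $P'$ there is no reason. To see this, take any $Z$ containing $g$:

- if $X\not\subseteq Z$ or $Z=X$, then $g\in f'(Z)$;
- if $Z\supsetneq X$, then $f'(Z)$ includes $Z\setminus X$, a non-empty subset of $D$.

A formula of $\mathcal L$ in which no antecedent defines $X$ has the same truth value at $r_g$ in both models. Hence a formula equivalent to $T_\exists\psi$ contains an antecedent defining $X$. This applies to each of the $2^m-1$ choices of $Y$.

(2) By Lemmas 1 and 4, the formula $\bigwedge_{v\in D}\big(B\neg v\lor B((\psi\lor v)\rightsquigarrow\psi)\big)$ gives the upper bound.

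For $Y\subseteq D$, let $Q_Y$ have just the states $r_v$, with $r_t\succ r_v$ for $v\in Y$. This block is in $\mathcal P$. If every state sees only $r_g$, where $g\in D$, then $T_\exists\psi$ holds iff $g\in Y$.

Given a formula with fewer than $m$ support subformulas, there are $Y\ne Y'$ such that $Q_Y$ and $Q_{Y'}$ agree on all of them. Choose $g$ in the symmetric difference of $Y$ and $Y'$. The formula has the same value at $r_g$ in the two resulting models, while $T_\exists\psi$ does not. ∎

Taking $\psi=p$ and $|U|=n$ gives the values stated in the introduction. Since they are unbounded, no formula of $\mathcal L$ defines $T_\exists p$ in all Trust models.

### 3.2 From failures of cautious monotonicity to constraints

Consider the principle
$$\mathbf{MEET}:\quad\big(((\psi\lor\varphi)\rightsquigarrow\psi)\land((\psi\lor\chi)\rightsquigarrow\psi)\big)\to\big((\psi\lor(\varphi\land\chi))\rightsquigarrow\psi\big).$$
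It follows from **CM** by the argument of Lemma 4.

**Example 2.** Take four states with $t\succ u$, $t\succ u'$, $u\succ w$ and $u'\succ w$, and no other comparisons. Let $\|\psi\|=\{t\}$, $\|\varphi\|=\{u,w\}$ and $\|\chi\|=\{u',w\}$. This block refutes **MEET**. A reason for $\psi$ that holds at $w$ must hold at $u$ or at $u'$, and either choice will do.

We regard such blocks as Boolean constraints on a reason, in the spirit of [14]. A short premise can impose exponentially many of them, as in the succinct problems of [11].

**Definition 3.** A *gadget* of $\mathcal K$ with non-empty index set $I\subseteq\{1,2,3\}$ is a block $P\in\mathcal K$ together with formulas $\theta_i$ for $i\in I\cup\{0\}$. Their truth sets, called *cells*, must be non-empty and pairwise disjoint, but need not cover $P$. A set $J\subseteq I$ is *allowed* if
$$P\models\Big(\theta_0\lor\bigvee_{i\in J}\theta_i\Big)\rightsquigarrow\theta_0.$$
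By **ID**, the empty set is always allowed. The gadget is

- a *weak arrow* from $i$ to $j$ if $I=\{i,j\}$, the set $I$ is allowed, and $\{i\}$ is not;
- an *arrow* from $i$ to $j$ if, in addition, $\{j\}$ is allowed;
- a *fork* if $I=\{1,2,3\}$, the sets $\{1,2\}$, $\{1,3\}$ and $I$ are allowed, and $\{1\}$ is not.

**Lemma 5.** If $\mathcal K$ refutes **CM**, it has weak arrows from $i$ to $j$ for all $i\neq j$. If it refutes **MEET**, it has a fork and arrows from $i$ to $j$ for all $i\ne j$.

*Proof.* Indices can be renamed, so one weak arrow or arrow suffices.

Suppose a block satisfies $\varphi\rightsquigarrow\psi$ and $\varphi\rightsquigarrow\chi$, but not $(\varphi\land\psi)\rightsquigarrow\chi$. Put
$$\theta_0=\varphi\land\psi\land\chi,\qquad\theta_1=\varphi\land\psi\land\neg\chi,\qquad\theta_2=\varphi\land\neg\psi.$$
The antecedents for $\{1,2\}$ and $\{1\}$ are equivalent to $\varphi$ and $\varphi\land\psi$. So the first set is allowed and the second is not.

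Suppose a block refutes the displayed instance of **MEET**. Put $\theta_0=\psi$ and
$$\theta_1=\neg\psi\land\varphi\land\chi,\qquad\theta_2=\neg\psi\land\varphi\land\neg\chi,\qquad\theta_3=\neg\psi\land\neg\varphi\land\chi.$$
Then $\{1,2\}$ and $\{1,3\}$ are allowed and $\{1\}$ is not. By **OR**, $\{1,2,3\}$ is allowed. An arrow is obtained in one of two ways.

- If $\{2\}$ is allowed, discard $\theta_3$. This leaves an arrow from $1$ to $2$.
- Otherwise, take $\theta_2$ as the first cell and $\theta_1\lor\theta_3$ as the second. This too is an arrow from $1$ to $2$.

It remains to see that the cells are non-empty. In each construction and for each $i\in I$, there are two sets differing only in $i$ of which exactly one is allowed. So $\|\theta_i\|\neq\emptyset$. Since $I$ is allowed, limitedness gives $\|\theta_0\|\ne\emptyset$. ∎

Fix gadgets $G_1,\dots,G_q$ of a support class $\mathcal K$, with index sets $I_1,\dots,I_q$. An *instance* consists of

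- a string $g\in\{0,1\}^n$;
- a set $F\subseteq\{0,1\}^n$;
- for each $h\le q$, a set $E_h$ of tuples $(a_i)_{i\in I_h}$ of $n$-bit strings.

The sets are given by propositional formulas in the bits. We require that at least one of the tuples has $a_1=g$.

A *solution* is a triple $X_1,X_2,X_3\subseteq\{0,1\}^n$ such that $g\in X_1$, $X_1\cap F=\emptyset$, and $G_h$ allows $\{i\in I_h:a_i\in X_i\}$ for every $h$ and every tuple in $E_h$.

**Lemma 6.** From an instance one can compute in polynomial time a $B$-free formula $\gamma$ such that the following are equivalent:

1. the instance has a solution;
2. the variable $p$ has a reason under $B\gamma$;
3. $B\gamma\models_{\mathcal K}T_\exists p$.

*Proof.* We use the variables $p,c_1,c_2,c_3$ and $\bar x=(x_1,\dots,x_n)$. Let
$$\gamma_0:=\Box\big(\neg c_2\land\neg c_3\land(c_1\to F(\bar x))\big).$$
For $1\le h\le q$, let $\gamma_h$ be the conjunction of

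- $\Box\neg c_i$, for $i\notin I_h$;
- $\Box(c_i\to x_l)\lor\Box(c_i\to\neg x_l)$, for $i\in I_h$ and $l\le n$;
- the formula for $E_h$, with the $l$-th bit of $a_i$ replaced by $\Box(c_i\to x_l)$;
- $(p\lor\bigvee_{i\in J}c_i)\rightsquigarrow p$, for each $J$ allowed by $G_h$.

Finally, put
$$\gamma:=\big(p\lor(c_1\land\bar x=g)\big)\land(\gamma_0\lor\gamma_1\lor\dots\lor\gamma_q).$$

(1 ⇒ 2) Given a solution, let $\varphi:=p\lor\bigvee_{i=1}^3(c_i\land X_i(\bar x))$. Consider a pointed block satisfying $\gamma$. Its point satisfies $\varphi$, because $g\in X_1$.

If $\gamma_0$ holds, then $\|\varphi\|=\|p\|$, because $X_1\cap F=\emptyset$. So $\varphi\rightsquigarrow p$ holds.

If $\gamma_h$ holds with $h\geq1$, the truth values of the formulas $\Box(c_i\to x_l)$ spell out a tuple $(a_i)\in E_h$, and every $c_i$-state satisfies $\bar x=a_i$. Hence $\varphi$ has the same truth set as $p\lor\bigvee_{i\in J}c_i$, where $J=\{i\in I_h:a_i\in X_i\}$. This set is allowed, so again $\varphi\rightsquigarrow p$ holds. Thus $B\gamma\models_{\mathcal K}T_\varphi p$.

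(2 ⇒ 3) is immediate.

(3 ⇒ 1) We use three kinds of valuations, in which all variables not mentioned are false. The valuation $\mathbf t$ makes only $p$ true, and $\mathbf o$ makes nothing true. The valuation $[a,i]$ makes $c_i$ true and gives $\bar x$ the value $a$.

Consider the following pointed blocks.

- **Constraint blocks.** For each $h$ and each tuple in $E_h$, take the block of $G_h$. Give the cell $\theta_0$ the valuation $\mathbf t$, each cell $\theta_i$ with $i\in I_h$ the valuation $[a_i,i]$, and all remaining states $\mathbf o$. Choose the point in $\theta_0$.
- **Start block.** Take another copy of a constraint block with $a_1=g$, and choose the point in $\theta_1$.
- **Exclusion blocks.** In $G_1$, fix $w\in\mathit{most}(\top)$ and a cell not containing $w$. For each $v\in\{\mathbf o\}\cup\{[a,1]:a\in F\}$, give this cell the valuation $\mathbf t$ and all other states $v$. Choose the point in the cell.

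Each of these arises from a block of $\mathcal K$ by a substitution, and each satisfies $\gamma$. For constraint blocks, this uses the non-emptiness of the cells, which ensures that the formulas $\Box(c_i\to x_l)$ recover the tuple.

Assemble all of them over the universal relation. The result is a $\mathcal K$-model of $B\gamma$, so $p$ has a reason $\varphi$ there. Put $X_i=\{a:[a,i]\models\varphi\}$.

Since $\varphi$ is believed, $\mathbf t\models\varphi$ and $g\in X_1$. If the valuation $v$ of an exclusion block satisfied $\varphi$, then $\varphi$ would hold throughout that block, and $w$ would refute $\varphi\rightsquigarrow p$. Hence $\mathbf o\not\models\varphi$ and $X_1\cap F=\emptyset$.

In a constraint block, $\|\varphi\|$ is therefore the union of the cell $\theta_0$ and the cells $\theta_i$ with $a_i\in X_i$, while $\|p\|$ is the cell $\theta_0$. As $\varphi\rightsquigarrow p$ holds there, $\{i\in I_h:a_i\in X_i\}$ is allowed. ∎

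**Theorem 3.** Let $\mathcal K$ be a support class. Already on belief bases, $\mathrm{Reason}(\mathcal K)$ is

1. PSPACE-hard if $\mathcal K$ refutes **CM**;
2. EXPTIME-hard if $\mathcal K$ refutes **MEET**.

The same bounds hold for the satisfiability in $\mathcal K$-models of formulas $B\gamma\land\neg T_\exists p$ with $\gamma$ $B$-free.

*Proof.* We reduce acceptance by a Turing machine working in polynomial space to the existence of a solution. Lemma 6 then gives all claims, since both complexity classes are closed under complement.

Configurations are coded by $n$-bit strings, so that the one-step relation has propositional formulas of polynomial size. Let $g$ be the initial configuration and $F$ the set of halting rejecting configurations. We may assume that $g$ is not halting and that all computation paths from $g$ halt. Lemma 5 supplies the gadgets.

(1) Let the machine be deterministic, and let $a'$ be the successor of $a$. For each non-halting $a$, impose

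- a weak arrow from $1$ to $2$ on $a_1=a_2=a$;
- a weak arrow from $2$ to $1$ on $a_2=a$, $a_1=a'$.

In any solution, $X_1$ contains $g$, is closed under successors and avoids $F$. So the machine accepts.

Conversely, suppose that it accepts. Let $X_1=X_2$ be the set of configurations leading to acceptance, and let $X_3=\emptyset$. Every tuple then yields $\emptyset$ or $\{1,2\}$, and both sets are allowed.

(2) Alternating polynomial space equals EXPTIME [3]. Let the machine be alternating, with two successors $a'$ and $a''$, possibly equal, for each non-halting $a$. Arrows express implications exactly, so for each such $a$ we can impose
$$a\in X_2\Rightarrow a'\in X_1,\qquad a\in X_3\Rightarrow a''\in X_1.$$
If $a$ is universal, also impose $a\in X_1\Rightarrow a\in X_2$ and $a\in X_1\Rightarrow a\in X_3$. If $a$ is existential, impose the fork on $(a,a,a)$.

In a solution, a universal member of $X_1$ has both successors in $X_1$. An existential member has at least one, since the fork does not allow $\{1\}$. By induction on the finite computation tree, every member of $X_1$ reachable from $g$ is accepting. In particular, $g$ is accepting.

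Conversely, suppose that $g$ is accepting. Let $X_1$ be the set of accepting configurations. Let $X_2$ consist of the non-halting $a\in X_1$ with $a'\in X_1$, and define $X_3$ likewise from $a''$. All the implications hold. Every fork tuple yields $\emptyset$, $\{1,2\}$, $\{1,3\}$ or $\{1,2,3\}$, all of which are allowed. ∎

**Remark 1.** In the models built for Theorem 2 and Lemma 6, all states have the same $R$-successors. So these lower bounds also hold when belief is governed by KD45.

**Remark 2.** Part 1 of Theorem 3 is tight. The blocks with at most three states form a support class that refutes **CM**, as $t,u,w$ in Example 1 show. On belief bases, its problem is in PSPACE.

To see this, let $\mathcal C$ consist of its pointed blocks satisfying $\gamma$, over the input variables and up to isomorphism. Let $D$ be the least set containing the valuation of a $\neg\psi$-state $w$ of $\mathcal C$ whenever

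- the block of $w$ has no $\psi$-state; or
- nothing is above $w$; or
- exactly one state is above $w$, and its valuation is in $D$.

Every safe set avoids $D$, by induction and limitedness. The complement of $D$ is safe: the only further case is a $\neg\psi$-state below two states with valuations in $D$, and its block has no $\psi$-state. By (1) and Lemmas 1 and 2, a reason exists iff no point of $\mathcal C$ has its valuation in $D$. Each clause above has at most one premise in $D$, so this is a reachability test on objects of polynomial size.

## 4 Matching upper bounds

Throughout this section, $\mathcal K=\mathcal A$. We use elimination of types [12], naming a reason for each true $T_\exists\psi$ by a fresh variable.

There is one obstacle. A variable that names a reason at a successor state distinguishes valuations that were previously equal. It may thereby create an unwanted reason at an earlier state. We avoid this by letting either the variable or its negation be the name. The resulting symmetry makes the greatest safe set independent of names introduced later.

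**Theorem 4.** Satisfiability of $\mathcal L^\exists$ in Trust models is EXPTIME-complete.

*Proof.* Hardness follows from Theorem 3 and Example 2.

For the upper bound, fix $\alpha$. Let $\mathit{Sub}$ be the set of its subformulas, with support formulas and $T_\exists$-formulas treated as atoms. Let $T_\exists\psi_1,\dots,T_\exists\psi_m$ be the $T_\exists$-formulas in $\mathit{Sub}$. Let $U$ consist of the variables of $\alpha$ and fresh variables $z_1,\dots,z_m$. Let $\Sigma$ consist of the support formulas in $\mathit{Sub}$ and all formulas $z_j\rightsquigarrow\psi_j$ and $\neg z_j\rightsquigarrow\psi_j$.

Call a block *small* if it is acyclic, is over $U$, and has at most $(|\Sigma|+3)^2$ states. By Lemma 3, every pointed block agrees with a small one on $U$, on $\Sigma$, and on any one further support formula with variables in $U$.

*Nodes.* A *node* $x$ consists of

- a small pointed block $(P_x,s_x)$;
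- a set $\tau_x\subseteq\mathit{Sub}$ that respects the Boolean connectives, and contains a variable or support formula of $\mathit{Sub}$ iff it is true at $(P_x,s_x)$;
- a literal $\ell_x(j)\in\{z_j,\neg z_j\}$ for each $j$ with $T_\exists\psi_j\in\tau_x$.

Up to isomorphism, there are $2^{\mathrm{poly}(|\alpha|)}$ nodes. Put $x\to y$ if both of the following hold.

- Whenever $B\beta\in\tau_x$, both $\beta$ and $B\beta$ are in $\tau_y$.
- Whenever $T_\exists\psi_j\in\tau_x$, we have $T_\exists\psi_j\in\tau_y$ and $\ell_y(j)=\ell_x(j)$, and $(P_y,s_y)$ satisfies $\ell_x(j)\land(\ell_x(j)\rightsquigarrow\psi_j)$.

This relation is transitive. A set $N$ of nodes is *stable* if every $x\in N$ meets three conditions:

- (a) $x$ has a successor in $N$;
- (b) if $B\beta\in\mathit{Sub}\setminus\tau_x$, then $\beta\notin\tau_y$ for some successor $y\in N$;
- (c) if $T_\exists\psi_j\notin\tau_x$, then no $X\subseteq\mathit{Val}(U)$ makes $X\land(X\rightsquigarrow\psi_j)$ true at $(P_y,s_y)$ for all successors $y\in N$.

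For a fixed $x$, each condition is preserved when $N$ grows. Hence, starting from all nodes and repeatedly deleting violators yields the greatest stable set. This takes exponential time, with (c) tested by Lemma 2. It remains to show that $\alpha$ is satisfiable iff $\alpha\in\tau_x$ for some member $x$ of a stable set.

*From stable sets to models.* Assemble the pointed blocks of a stable set over $\to$. By induction, $\beta\in\mathit{Sub}$ holds at $s_x$ iff $\beta\in\tau_x$. The case of $B$ uses the definition of $\to$ and (b). If $T_\exists\psi_j\in\tau_x$, then $\ell_x(j)$ is a reason at $s_x$. Otherwise (c) excludes all reasons, because the model is over $U$.

*From models to stable sets.* Fix a Trust model satisfying $\alpha$. Write $P(s)$ for the block of $s$, and put $J(s)=\{j:s\models T_\exists\psi_j\}$.

A *naming* at $s$ is a pair $(\sigma,\ell)$. Here $\sigma$ is a substitution changing only the $z_j$, and $\ell$ gives for each $j\in J(s)$ a literal $\ell(j)\in\{z_j,\neg z_j\}$ such that $\sigma(\ell(j))$ is a reason for $\psi_j$ at $s$.

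A node $x$ *comes from* $(s,\sigma,\ell)$ if $\tau_x$ is the set of members of $\mathit{Sub}$ true at $s$, $\ell_x=\ell$, and $(P_x,s_x)$ agrees with $(P(s)^\sigma,s)$ on $U$ and $\Sigma$. Every state has a naming, and by Lemma 3 some node comes from each naming. Let $N$ be the set of all such nodes. We show that $N$ is stable.

Let $x$ come from $(s,\sigma,\ell)$, and let $sRt$. By transitivity, every reason at $s$ is a reason at $t$. So there are namings $(\sigma',\ell')$ at $t$ that *extend* $(\sigma,\ell)$, in the sense that $\sigma'(z_j)=\sigma(z_j)$ and $\ell'(j)=\ell(j)$ for all $j\in J(s)$.

Let $\mathcal C$ be the set of nodes coming from all such triples $(t,\sigma',\ell')$. Every member of $\mathcal C$ is a successor of $x$. The first clause for $\to$ holds by transitivity of $R$, and the second holds because $\sigma(\ell(j))$ is a reason at $s$. This gives (a) and (b).

Suppose that (c) fails for some $i\notin J(s)$. Let $X^*$ be the greatest safe set for $\psi_i$ and the pointed blocks of $\mathcal C$. By Lemma 2, all of these satisfy $X^*\land(X^*\rightsquigarrow\psi_i)$.

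We claim that, for $j\notin J(s)$, these pointed blocks are closed under flipping the value of $z_j$ at all states. Given $(t,\sigma',\ell')$, negate $\sigma'(z_j)$ and, if $j\in J(t)$, replace $\ell'(j)$ by the opposite literal. The result is again a naming at $t$ extending $(\sigma,\ell)$. Flipping $z_j$ exchanges the truth values of $z_j\rightsquigarrow\psi_j$ and $\neg z_j\rightsquigarrow\psi_j$, and affects no other member of $\Sigma$. So the flipped block belongs to a node coming from the new naming. This proves the claim.

Since $z_j$ does not occur in $\psi_i$, the flip maps safe sets to safe sets, and therefore fixes $X^*$. Thus $X^*$ is defined by a formula $\xi$ with variables in $U$ that contains no $z_j$ with $j\notin J(s)$.

Now take any $t$ with $sRt$ and any extending naming $(\sigma',\ell')$ at $t$. Choose a small pointed block that agrees with $(P(t)^{\sigma'},t)$ on $U$, on $\Sigma$, and on $\xi\rightsquigarrow\psi_i$. It belongs to a node of $\mathcal C$, so it satisfies $\xi\land(\xi\rightsquigarrow\psi_i)$. As $\sigma'(\xi)=\sigma(\xi)$, we obtain
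$$t\models\sigma(\xi)\land(\sigma(\xi)\rightsquigarrow\psi_i).$$
Hence $\sigma(\xi)$ is a reason for $\psi_i$ at $s$, contradicting $i\notin J(s)$. ∎

A reason under $\alpha$ must work in all models of $\alpha$ at once. This asks for more than $\alpha\models_{\mathcal A} T_\exists\psi$, so one further argument is needed.

**Theorem 5.** $\mathrm{Reason}(\mathcal A)$ is EXPTIME-complete, both in general and on belief bases.

*Proof.* Hardness follows from Theorem 3 and Example 2.

Given $\alpha$ and $\psi$, let $U$ be the set of their variables and $\Sigma$ the set of support subformulas of $\alpha$. Define small blocks as above. The *profile* of a pointed block is the conjunction of the members of $U\cup\Sigma$ true at it and the negations of the others.

Let $\mathcal C$ be the set of small pointed blocks whose profile $\pi$ makes $\alpha\land\neg B\neg\pi$ satisfiable. By Theorem 4, $\mathcal C$ is computable in exponential time. By Lemmas 1 and 2, it suffices to prove that $X\subseteq\mathit{Val}(U)$ is a reason under $\alpha$ iff $X\land(X\rightsquigarrow\psi)$ holds at all members of $\mathcal C$.

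(⇐) Let $s\models\alpha$ and $sRt$. By Lemma 3, some small pointed block has the profile of $t$ and agrees with $t$ on $X\rightsquigarrow\psi$. It lies in $\mathcal C$, so $t\models X\land(X\rightsquigarrow\psi)$.

(⇒) Given a member of $\mathcal C$, take a model with $s\models\alpha$ and $sRt$, where $t$ has the same profile. Assemble a new model over its $R$-frame. Attach the given member of $\mathcal C$ to $t$, and attach to every other state its own block, pointed at that state. The subformulas of $\alpha$ keep their truth values at the points. So $T_X\psi$ holds at the point for $s$, and the given member satisfies $X\land(X\rightsquigarrow\psi)$. ∎

**Corollary 1.** In SBTrust, no polynomial-time algorithm decides the existence of a reason under a belief base. Unless $\mathrm{EXPTIME}=\Sigma_2^p$, shortest reasons under belief bases are not polynomially bounded in the input size.

*Proof.* The first claim follows from Theorem 5 and the time hierarchy theorem. For the second, a reason of polynomial length could be guessed and then checked in coNP. ∎

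## 5 Conclusions and Future Works

Under a belief base, a given reason can be checked in coNP both in SBTrust and over smooth transitive preferences. The two settings separate once the reason is left open. Its existence goes from coNP-complete to EXPTIME-complete, and the number of support formulas needed to express it goes from $m$ to $2^m-1$. No support class that refutes **CM** avoids PSPACE-hardness.

Two questions remain. For arbitrary classes between **CM** and **MEET** we have only a lower bound, and we do not know the exact complexity for the class of all blocks validating **MEET**. Also, our reasons are propositional, as in SBTrust. It is open whether Theorem 4 survives when reasons may contain beliefs, as in the nested extension proposed in [1].

## A Technical appendix: proof of Lemma 3

Let $(P,s)$ be the pointed block, and let $\varphi_i\rightsquigarrow\psi_i$, for $i\le k$, be the formulas. Following [13], we select three layers of states.

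- **Top.** Let $J_1=\{i:\|\varphi_i\|\neq\emptyset\}$. While $J_j\ne\emptyset$, use limitedness to choose $e_j\in\mathit{most}(\bigvee_{i\in J_j}\varphi_i)$, and put $J_{j+1}=\{i\in J_j:e_j\not\models\varphi_i\}$. This stops within $k$ steps. Every $\varphi_i$ with $i\in J_1$ holds at some $e_j$.
- **Bottom.** Take $s$ and, for each formula false in $P$, one state of $\mathit{most}(\varphi_i)\setminus\|\psi_i\|$.
- **Middle.** For each bottom state $d$ and each $i$ such that some $\varphi_i$-state is above $d$, choose one such state $d_i$.

The block $P'$ has a separate copy, with the same valuation, for each selection. Its comparisons are $e_j\succ e_l$ for $j<l$, all $e_j\succ d_i$, and all $d_i\succ d$. It is acyclic and has at most $k+(k+1)^2\le(k+2)^2$ states. Its point is the bottom copy of $s$.

Every state above a bottom state $d$ in $P'$ is a copy of a state above $d$ in $P$. Hence the false formulas stay false.

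For the true formulas, it suffices to show that every copy of a state in $\|\varphi_i\|\setminus\mathit{most}(\varphi_i)$ has a $\varphi_i$-state above it in $P'$. For a bottom state $d$, take $d_i$. For a middle state, take any top state satisfying $\varphi_i$. For a top state $e_j$, the choice of $e_j$ forces $i\in J_1\setminus J_j$, so some $e_l$ with $l<j$ satisfies $\varphi_i$. ∎
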